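\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}

\title{A Tight Size--Width Trade-off for\\ Generalized Selection Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Tight Size--Width Trade-off for Generalized Selection Networks}
\authorrunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\noindent A selection network outputs the $k$ largest of $n$ inputs in sorted
order, and it gives a CNF encoding of the constraint $x_1+\dots+x_n<k$. The
networks used in practice need $\Theta(n\log^2k)$ auxiliary variables, although
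$O(n\log k)$ is possible. We determine the price of closing this gap. A network
has \emph{width} at most $L$ if its variables can be arranged on a tree so that,
across every edge, each side can influence the other in at most $L$ ways. For
$2\le m\le k^{1/3}$ and $2\le r\le 2^{\sqrt{\log k}}$ we prove that the smallest
selection network of $r$-sorters with width at most $k^m$ has
$\Theta\bigl(n\log^2k/(\log r\log m)\bigr)$ auxiliary variables. The upper bound
is attained by $m$-way merging. The lower bound holds for all monotone circuits
of fan-in $r$ with the same $k$ outputs. In particular, the odd-even networks
and their four-column version are optimal, up to a constant factor, among
bounded fan-in circuits of width polynomial in $k$. Width is a lower bound on
the size of structured DNNF. It follows that the encoding of any selection
network of size $O(n\log k)$ and bounded arity needs OBDDs, SDDs and structured
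DNNFs of size $2^{k^{\Omega(1)}}$ when $k=n^{\Omega(1)}$.
\end{abstract}

\section{Introduction}

A common way to give a cardinality constraint $x_1+\dots+x_n<k$ to a
propositional reasoning tool is to build a network that computes the $k$ largest
inputs $y_1\ge\dots\ge y_k$, describe it by clauses, and assert $\neg y_k$. Such
an encoding is arc-consistent. Since the outputs are sorted, the bound can later
be tightened by a single unit clause.

Karpi\'nski and Piotr\'ow \cite{kp} generalized these networks in two
directions. They replaced comparators by sorters with more inputs, and they
replaced two-way merging by multiway merging. With four columns they saved a
constant factor in the number of auxiliary variables, which remains of order
$n\log^2k$. They also stressed, following \cite{abio}, that a smaller encoding
need not be easier to reason with. This leads to two questions. How much can be
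saved by any divide-and-conquer network, however its parts are combined? And
what must be given up in order to save more?

We answer both in terms of one parameter. In a network built by merging, all
that one part needs to know about the rest is a few counts. We call the number
of ways in which one part can be influenced by the rest the \emph{width} of the
network (Definition~\ref{def:width}). Merging $m$ sequences at a time gives
width at most $k^m$. Small width is also necessary for the encoding to have a
small structured decomposable negation normal form (structured DNNF). This
language of knowledge compilation generalizes ordered binary decision diagrams
(OBDDs) and sentential decision diagrams (SDDs).

\vspace{0.1cm}

\noindent {\bf Related work:} Encodings with $O(n\log^2k)$ variables and clauses
were given by As\'in et al.\ \cite{asin}, on the basis of Batcher's odd-even
merger \cite{batcher}, and by Codish and Zazon-Ivry \cite{codish}. The odd-even
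construction of \cite{kp} builds on the multiway merger of Lee and Batcher
\cite{lee}. The network of Ajtai, Koml\'os and Szemer\'edi \cite{aks} gives size
$O(n\log k)$; see \cite{krapivin} for a recent account of encoding sizes.
Chv\'atal \cite{chvatal} extended that network to larger sorters.

The classical lower bounds are $\Omega(n\log k)$ for selection by comparators
\cite{alekseev} and $\Omega(n\log n)$ for sorting or merging by monotone
circuits \cite{lamagna,pv}. Miltersen, Paterson and Tarui \cite{mpt} showed that
Batcher's merger is asymptotically optimal. Larger bounds are known when the
wiring is prescribed. Examples are size $\Omega(n\log^2n/\log\log n)$ for
Shellsort networks with decreasing increments \cite{cypher} and depth
$\Omega(\log^2n/\log\log n)$ for networks based on the shuffle permutation
\cite{ps}.

The link between structured DNNF and communication across the edges of a tree is
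due to Pipatsrisawat and Darwiche \cite{pd}. Related width measures were studied
by Bova and Szeider \cite{bs} and, for CNF encodings, by Mengel and Wallon
\cite{mw}. A cardinality constraint itself has an OBDD of size $O(nk)$, so
superpolynomial lower bounds of this kind must come from the auxiliary
variables. We know of no earlier result that ties the size of an arbitrary
selection network to such a measure.

\vspace{0.1cm}

\noindent {\bf Our contribution:} Let $k\le n$ be sufficiently large,
$2\le m\le k^{1/3}$ and $2\le r\le2^{\sqrt{\log k}}$. We prove that the least
number of auxiliary variables of a selection network with $k$ sorted outputs,
sorters of at most $r$ inputs and width at most $k^m$ is
\[
  \Theta\!\left(\frac{n\log^2k}{\log r\cdot\log m}\right).
\]
Thus each of the two generalizations of \cite{kp} is worth exactly a logarithmic
factor in its own parameter, and at a given width no other design is
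asymptotically better than multiway merging. For constant $r$ and $m$ the bound
is $\Theta(n\log^2k)$, with no loss of a $\log\log k$ factor. At the other end,
for constant $r$, every network of size $O(n\log k)$ has width
$2^{k^{\Omega(1)}}$.

The main result is the lower bound. It holds for circuits made of arbitrary
monotone gates of fan-in $r$, with unbounded fan-out. It does not follow by
adding up the known bounds for mergers. A circuit of small width need not
contain a merger, information may flow back into a subproblem, and one gate may
work for different levels of the recursion on different inputs.

As in \cite{pv,mpt}, we follow disjoint paths of individual values through the
circuit, and as in \cite{mpt} we measure the information that these paths carry
about a random shift of the inputs. The new idea is to compare the \emph{slopes}
with which gates react when all inputs of one subproblem are raised together. A
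gate of the subproblem that carries one of its values is typically steep. A gate
at which the value leaves a much larger subproblem is typically flat, because
the width is small. A steep and a flat function are rarely equal, so the value
must pass many gates between the two.

\vspace{0.1cm}

\noindent {\bf Structure of the paper:} Section~\ref{sec:pre} defines circuits
and their width. Section~\ref{sec:upper} gives the construction and
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:comp} draws the
consequences for CNF encodings. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We write $\log$ for the binary logarithm. Entropy and mutual information are
measured in nats.

\begin{definition}[selection circuit]
Let $k\le n$. A \emph{$k$-selection circuit of fan-in $r$} is a directed acyclic
graph whose \emph{nodes} are $n$ inputs and some number of gates. Each gate
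computes a non-constant monotone Boolean function of at most $r$ predecessors.
There are output gates $y_1,\dots,y_k$, and $y_i=1$ if and only if at least $i$
inputs are $1$. The \emph{size} is the number of gates. An input vector is
\emph{legal} if it has fewer than $k$ ones.
\end{definition}

An $r$-sorter outputs its at most $r$ inputs in non-increasing order, so each of
its outputs is a threshold gate. A selection network of $r$-sorters is therefore
a selection circuit of fan-in $r$. Its size is the number of auxiliary variables
in the encoding of \cite{kp}.

\begin{definition}[width]\label{def:width}
A \emph{decomposition} of a circuit is a tree of maximum degree at most $3$
whose leaves are the nodes of the circuit. Every edge of the tree splits the
nodes into two \emph{sides}. The decomposition has \emph{width} at most $L$ if
the following holds for every side $Z$ of every edge and every assignment
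$\alpha$ to the inputs in $Z$: the legal input vectors that extend $\alpha$ give
the nodes of $Z$ at most $L$ different vectors of values. The width of a circuit
is the least width of its decompositions.
\end{definition}

The tree need not be balanced and need not follow the direction of the wires.
Any number of wires may cross an edge.

\begin{observation}\label{obs:cut}
If the wires that cross an edge take at most $L$ vectors of values on legal
inputs, then the condition of Definition~\ref{def:width} holds for this edge.
\end{observation}

\begin{proof}
The values on one side are determined by its inputs and by the wires that enter
it. \qed
\end{proof}

\begin{observation}\label{obs:tree}
Let $d>1$. A subtree of a decomposition that contains at least $d$ inputs can be
cut, by deleting edges, into subtrees with between $d$ and $3d$ inputs each.
\end{observation}

\begin{proof}
Root the subtree at a vertex of degree one. While more than $3d$ inputs remain,
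take a lowest vertex with at least $d$ inputs below it and cut it off together
with its descendants. It has at most two children, so fewer than $2d$ inputs are
removed and more than $d$ remain. \qed
\end{proof}

We also evaluate circuits on real vectors. Write each gate as a disjunction of
conjunctions, and read these as maxima and minima. Let $f_u(x)$ be the resulting
value of the node $u$, and let $x^\theta$ be the binary vector with ones where
$x_e\ge\theta$. The next observation follows by induction over the gates.

\begin{observation}\label{obs:real}
The function $f_u$ is piecewise linear and $1$-Lipschitz in the maximum norm.
The value of a gate equals the value of one of its predecessors. Moreover,
$f_u(x)\ge\theta$ if and only if $u$ has value $1$ on $x^\theta$.
\end{observation}

\section{Multiway Selection Networks}\label{sec:upper}

\begin{definition}[$m$-way network]
An \emph{$m$-way network} is a rooted tree of \emph{mergers} whose leaves are
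the inputs. A merger is a network of sorters with between $2$ and $m$ children.
It receives a sorted sequence from each child and passes on their $k$ largest
elements in sorted order, or all elements if there are fewer than $k$.
\end{definition}

\begin{lemma}\label{lma:mway}
An $m$-way network has width at most $k^m$.
\end{lemma}

\begin{proof}
We build the decomposition recursively. For a merger $M$, join the
decompositions of its children and the gates of $M$ by an arbitrary rooted
binary tree. A wire that crosses an edge of this joining tree is an input,
internal or output wire of $M$. The values of all these wires are determined by
the numbers of ones below the children of $M$. On legal inputs these are at most
$m$ numbers from $\{0,\dots,k-1\}$. Observation~\ref{obs:cut} completes the
proof. \qed
\end{proof}

\begin{example}\label{ex:oe}
The odd-even selection network has size $O(n\log^2k)$ and width at most $k^2$.
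The 4-Odd-Even Selection Network of \cite{kp}, with columns of equal length, has
size $O(n\log^2k)$, fan-in $4$ and width at most $k^4$.
\end{example}

For larger parameters we use the theorem of Chv\'atal \cite{chvatal} (see also
\cite{dkp}): for all $r\ge2$, a sequence of $N$ elements can be sorted by
$O(1+\log N/\log r)$ layers of disjoint $r$-sorters.

\begin{theorem}\label{thm:upper}
For integers $2\le r,m\le k\le n$ there is an $m$-way $k$-selection network of
$r$-sorters of size $O\bigl(n\log^2k/(\log r\log m)\bigr)$. Its width is at most
$k^m$.
\end{theorem}

\begin{proof}
Split the inputs into $\ceil{n/k}$ groups of at most $k$. Sort each group by
$\ceil{\log k/\log m}$ rounds of $m$-way merging. Then combine the groups two at
a time, always keeping the $k$ largest elements. Use Chv\'atal's sorting network
for every merger. No merger has more than $2k$ inputs, so each round costs
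$O(n\log k/\log r)$ gates, and so does the whole combining phase. The width is
bounded by Lemma~\ref{lma:mway}. \qed
\end{proof}

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $k_0$ with the following property. Let
$k_0\le k\le n$, $2\le m\le k^{1/3}$ and $2\le r\le 2^{\sqrt{\log k}}$. Then
every $k$-selection circuit with $n$ inputs, fan-in $r$ and width at most $k^m$
has size at least
\[
  c\cdot\frac{n\log^2k}{\log r\cdot\log m}.
\]
\end{theorem}

For the rest of this section we fix such a circuit, of size $S$, and a
decomposition of width at most $k^m$. Put $\ell=\log k$. We may assume that
$S\le n\ell^2$. All estimates are for sufficiently large $k$, uniformly in $n$,
$m$ and $r$.

\subsection{Parts, Shifts and Paths}

Let $C_0\ge4$ be an absolute constant, to be chosen in Lemma~\ref{lma:flat}, and
put
\[
  W=C_0m,\qquad R=\floor{\frac{\ell/2-2}{\log W}},\qquad
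  d_j=\sqrt k\,W^j\quad(0\le j\le R).
\]
Then $1\le R<\ell/2$, $R=\Omega(\ell/\log m)$ and $3d_R<k$.

Apply Observation~\ref{obs:tree} to the whole tree with $d=d_R$, and let $p$ be
the number of subtrees obtained. Fewer than $2p/7$ of them are incident with
more than $6$ deleted edges. At most $p/4$ contain more than $4S/p$ gates. At
most $p/4$ contain predecessors of more than $4rS/p$ gates. Fix a subtree $X$
with none of these three properties.

Let $N$ be the number of inputs in $X$, let $S_X$ be the number of gates in $X$,
and let $\cV$ be the set of all gates with a predecessor in $X$. Since
$p\ge n/(3d_R)\ge n/(3N)$, we have
\begin{equation}\label{eq:X}
  N<k,\qquad S_X\le 12NS/n,\qquad |\cV|\le12r\ell^2N\le2^{2\sqrt\ell}N .
\end{equation}

We call $X$ the \emph{part} of level $R$. For $j=R-1,\dots,0$ we cut every part
of level $j+1$ into parts of level $j$, using Observation~\ref{obs:tree} with
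$d=d_j$. We write $I_j(u)$ for the part of level $j$ that contains the node $u$
of $X$, and $|I|$ for the number of \emph{inputs} in a part $I$.

Next we define a random real input. In each part $B$ of level $0$, give the
inputs $e$ the offsets $\xi_e=1/|B|,2/|B|,\dots,1$ in any order. For every part
$I$ of every level choose independently a \emph{shift} $\tau_I$, uniform in
$[0,2^{-\beta})$, where $\beta=\ceil{\ell^{1/4}}$. Put
\[
  x_e=\xi_e+\sum_{j=0}^R\tau_{I_j(e)}\quad\text{for inputs $e$ in $X$},\qquad
  x_e=0\quad\text{for the other inputs}.
\]
The values in $X$ lie in $(0,2)$. They are distinct with probability one, and we
ignore the exceptional null set. For every $\theta>0$ the vector $x^\theta$ is
legal.

From now on $f_u$ is regarded as a function of the vector $\tau$ of all shifts.
If $f_u=x_e$ for an input $e$ in $X$, then $o_u=e$ is the \emph{origin} of $u$.
If $f_u=0$, then $u$ has no origin. For every part $I$, almost everywhere,
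\begin{equation}\label{eq:der}
  \partial f_u/\partial\tau_I=\mathbf 1[o_u\in I].
\end{equation}

Let $e$ be an input in $X$. If $x_e$ is the $i$-th largest value, then
$f_{y_i}=x_e$ by Observation~\ref{obs:real}. Walk back from $y_i$, always to the
first predecessor with the same value. This gives a directed path
$P_e=(u_0,u_1,\dots)$ from $u_0=e$ to $y_i$. All its nodes have origin $e$, so
for fixed $\tau$ the $N$ paths are node-disjoint.

\begin{definition}[exit]
Let $h_j(e)$ be the first index $h$ for which $u_h$ lies outside $I_j(e)$, or
the last index of $P_e$ if there is none. The node with this index is the
\emph{exit} $v_j(e)$.
\end{definition}

We have $1\le h_0(e)\le\dots\le h_R(e)$, and every exit belongs to $\cV$. The
nodes $u_1,\dots,u_{h_R(e)-1}$ are gates of $X$. Hence, for every $\tau$,
\begin{equation}\label{eq:len}
  \sum_e\bigl(h_R(e)-h_0(e)\bigr)\le S_X .
\end{equation}

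\subsection{Scales and Slopes}

Put $T=\floor{\ell/(3\beta)}$ and $A=\beta T$, so that $\ell/4\le A\le\ell/3$.
The \emph{scales} are the integers $\beta,\dots,\beta+A-1$. They are all below
$\ell/2$, and they form $\beta$ arithmetic progressions of length $T$ and
difference $\beta$. Unless they are explicitly fixed, the scale $a$ and the
input $e$ of $X$ are uniformly random, independent of each other and of $\tau$.
Averaging entropy over scales, as we do below, is a standard device in fractal
geometry \cite{hs}.

Let $\cF_a$ be the $\sigma$-algebra generated by the first $a$ binary digits of
all shifts. At scale $a$, an atom of $\cF_a$ is a \emph{box} and an atom of
$\cF_{a+\beta}$ is a \emph{cell}. An \emph{$I$-row} consists of the $2^\beta$
cells of a box that differ only in the digits of $\tau_I$, ordered by increasing
$\tau_I$.

For a function $\varphi\ge0$ on the cells $1,\dots,2^\beta$ of a row, let
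$\varphi^+(p)$ be the largest and $\varphi^-(p)$ the smallest of the averages of
$\varphi$ over the intervals $\{p,\dots,q\}$, where $p\le q\le2^\beta$. The next
observation is a discrete form of Riesz's rising sun lemma.

\begin{observation}\label{obs:max}
For $\gamma>0$ and a uniformly random cell of a row:
\begin{enumerate}
\item $\Pr[\varphi^+>\gamma]\le\E[\varphi]/\gamma$,
\item $\E\bigl[\varphi\cdot\mathbf 1[\varphi^-<\gamma]\bigr]\le\gamma$.
\end{enumerate}
\end{observation}

\begin{proof}
Repeatedly take the first uncovered cell with $\varphi^+>\gamma$, together with
an interval that witnesses this. All such cells get covered by disjoint
intervals with average above $\gamma$, which proves (1). In the same way the
cells with $\varphi^-<\gamma$ are covered by disjoint intervals with average
below $\gamma$, which proves (2). \qed
\end{proof}

\begin{definition}[slope]
The \emph{slope} of a node $u$ in the direction of a part $I$, at scale $a$, is
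$\sigma_{u,I}=\Pr[o_u\in I\mid\cF_{a+\beta}]$. It is a function of the cell. The
functions $\sigma^+_{u,I}$ and $\sigma^-_{u,I}$ are taken along $I$-rows.
\end{definition}

Slopes are defined for fixed $u$ and $I$. When we later insert a random node or
part, we evaluate the corresponding fixed function at the cell that contains
$\tau$.

\begin{definition}[crossing]
Fix nodes $u,v$, a part $I$ and $\gamma>0$. A cell is a \emph{crossing} for
$(u,v,I,\gamma)$ if it contains a point with $f_u=f_v$, and if
$\sigma^-_{u,I}\ge2\gamma$ and $\sigma^+_{v,I}\le\gamma$ at this cell.
\end{definition}

\begin{lemma}\label{lma:cross}
If $\gamma\ge1/(2\ell)$, then in every box the fraction of cells that are
crossings for $(u,v,I,\gamma)$ is at most $2^{-\beta/2}$.
\end{lemma}

\begin{proof}
Let $\mu=2^{-a-\beta}$ be the side length of a cell, and consider an $I$-row. By
\eqref{eq:der}, $\mu\,\sigma_{u,I}(i)$ is the difference between the means of
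$f_u$ on the two faces of cell $i$ that are orthogonal to the direction of
$\tau_I$. On a closed cell, $f_u$ varies by at most $(R+1)\mu$. So for points
$\tau,\tau'$ in cells $p\le q$ of the row,
\[
  \Bigl|f_u(\tau')-f_u(\tau)-\mu\sum_{i=p}^q\sigma_{u,I}(i)\Bigr|\le2(R+1)\mu .
\]
The same holds for $v$. If $p$ and $q$ are crossings, choose both points so that
$f_u=f_v$ there. Subtracting, we get
\[
  \gamma(q-p+1)\le\sum_{i=p}^q\bigl(\sigma_{u,I}(i)-\sigma_{v,I}(i)\bigr)
  \le4(R+1).
\]
Thus a row contains at most $8\ell(R+1)\le2^{\beta/2}$ crossings. \qed
\end{proof}

Lemma~\ref{lma:cross} is about fixed nodes, while the nodes on $P_e$ depend on
$\tau$. The next lemma transfers estimates from the first situation to the
second.

\begin{lemma}\label{lma:transfer}
Let $\Gamma$ be a set of size at most $2^qN$, where $q\ge0$. Let
$G(e,\tau)\in\Gamma$ be a partial function that is injective in $e$ for every
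$\tau$. For each $g\in\Gamma$ and each scale $a$, let
$E_{g,a}\in\cF_{a+\beta}$ be an event with $\Pr[E_{g,a}\mid\cF_a]\le\delta$.
Then for every $z>0$,
\[
  \Pr[\,G\text{ is defined and }E_{G,a}\text{ occurs}\,]
  \le\frac{q+1}{zT}+\frac{\log(1+2^z\delta)}{z}.
\]
\end{lemma}

\begin{proof}
Fix one of the $\beta$ progressions of scales. Let $Z_g$ be the number of its
scales $a$ at which $E_{g,a}$ occurs. Conditioning on the scales one after
another gives $\E[2^{zZ_g}]\le(1+2^z\delta)^T$. Let $Z=Z_G$ if $G$ is defined
and $Z=0$ otherwise. By injectivity,
\[
  \E[2^{zZ}]\le1+\frac1N\sum_{g\in\Gamma}\E[2^{zZ_g}]
  \le2^{q+1}(1+2^z\delta)^T.
\]
By Jensen's inequality, $z\,\E[Z]\le q+1+T\log(1+2^z\delta)$. Divide by $zT$ and
average over the progressions. \qed
\end{proof}

\subsection{Exits Are Flat}

This is the only place where the width is used. Fix levels $j$ and $j+t\le R$,
where $t\ge1$. For a part $K$ of level $j+t$, call the shifts of the level-$j$
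parts inside $K$ \emph{active}. Let $\cG^K_a$ be generated by the first $a$
digits of the active shifts and the first $a+\beta$ digits of all other shifts.
Then $\cF_a\subseteq\cG_a^K\subseteq\cF_{a+\beta}$. A level-$j$ part $I$ inside
$K$ is \emph{$\eta$-heavy} for a node $v$ if
\[
  \Pr[o_v\in I\mid\cG^K_a]>\eta,
\]
and \emph{$\eta$-light} otherwise. This property depends on $a$ and $\tau$.

\begin{lemma}\label{lma:heavy}
For $\eta\ge\ell^{-4}$ we have
\[
  \Pr[\,I_j(e)\text{ is $\eta$-heavy for }v_{j+t}(e)\,]
  \le624\,\eta^{-2}\sqrt{m/W^t}.
\]
\end{lemma}

\begin{proof}
Fix a part $K$ of level $j+t$. Let $\cH_a$ be generated by the first $a$ digits
of the active shifts and the \emph{exact values} of all other shifts. For
$\theta\in(0,2)$ let $Y_\theta$ list the Boolean values, on $x^\theta$, of the
outputs and of all nodes outside $K$.

For a level-$j$ part $I$ inside $K$, let $b_{I,a}$ be digit number $a+1$ of
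$\tau_I$. Given $\cH_a$, let $\Delta_{I,a}(\theta)$ be the total variation
distance between the laws of $Y_\theta$ under $b_{I,a}=0$ and under
$b_{I,a}=1$. We show that these distances are small on average, and that heavy
parts make them large.

\smallskip\noindent
\emph{Step 1: the distances are small.} Let $c_K$ be the number of edges of the
decomposition that leave $K$. Every node outside $K$ lies on the far side of one
of these edges. Given $\cH_\beta$, all inputs outside $K$ are fixed. By
Definition~\ref{def:width}, $Y_\theta$ then takes at most $k^{mc_K+1}$ values,
where the last factor $k$ accounts for the outputs.

Given $\cH_a$, the digits $b_{I,a}$ are independent fair bits, and together with
$\cH_a$ they generate $\cH_{a+1}$. By independence, their joint mutual
information with $Y_\theta$ is at least the sum of the individual ones. By
Pinsker's inequality, the term of $I$ is at least $\Delta_{I,a}(\theta)^2/2$.
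The chain rule therefore gives
\[
  \sum_a\sum_{I\subseteq K}\E_\tau\bigl[\Delta_{I,a}(\theta)^2\bigr]
  \le2(mc_K+1)\ln k .
\]

There are $p'\le N/d_{j+t}$ parts of level $j+t$, and
$\sum_Kc_K\le2(p'-1)+6\le6p'$. Sum over $K$ and divide by $A\ge\ell/4$. For a
random scale we obtain
$\E\bigl[\sum_I\Delta_{I,a}(\theta)^2\bigr]\le56\,mN/d_{j+t}$, where $I$ now
runs over all parts of level $j$. Since $\sum_I|I|^2\le3d_jN$, the
Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:small}
  \E\Bigl[\sum_I|I|\,\Delta_{I,a}(\theta)\Bigr]\le13N\sqrt{m/W^t}
  \qquad\text{for every }\theta\in(0,2).
\end{equation}

\smallskip\noindent
\emph{Step 2: heavy parts give large distances.} Fix $a$ and $\tau$, and put
$\lambda=2^{-a}$. Suppose that $I=I_j(e)$ is $\eta$-heavy for $v=v_{j+t}(e)$,
and let $K=I_{j+t}(e)$. In this step $v$ is a fixed node.

Let $w=\Pr[o_v\in I\mid\cH_a]$. By \eqref{eq:der}, $\lambda w$ is the difference
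between the means of $f_v$ on two opposite faces of the atom of $\cH_a$. Moving
the non-active shifts within the atom of $\cG_a^K$ changes each mean by at most
$(R+1)2^{-\beta}\lambda$. The average of $w$ over that atom exceeds $\eta$, so
\[
  w\ge\eta-2(R+1)2^{-\beta}\ge\eta/2 .
\]

Translate the range of $\tau_I$ in the atom of $\cH_a$ to $[0,\lambda]$, and let
$g(s)=\E[f_v\mid\cH_a,\tau_I=s]$. Then $0\le g'\le1$ and $\int g'=w\lambda$.
Hence
\begin{align*}
  \E[f_v\mid\cH_a,b_{I,a}=1]-\E[f_v\mid\cH_a,b_{I,a}=0]
  &=\frac2\lambda\int_0^\lambda g'(s)\min(s,\lambda-s)\,ds\\
  &\ge w^2\lambda/2\ \ge\ \eta^2\lambda/8 .
\end{align*}
The first inequality holds because the integral is smallest when $g'=1$ on two
end intervals of length $w\lambda/2$.

The left-hand side is also the integral over $\theta\in(0,2)$ of the difference
between the two conditional probabilities of $f_v\ge\theta$. The node $v$ is an
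output or lies outside $K$, so this event is read off from $Y_\theta$, and the
difference is at most $\Delta_{I,a}(\theta)$. On the atom, $f_v$ varies by at
most $\lambda$, and at our point $\tau$ it equals $x_e$. So the difference
vanishes when $|\theta-x_e|>\lambda$. Therefore
\[
  \int_0^2\mathbf 1\bigl[|\theta-x_e|\le\lambda\bigr]\,
  \Delta_{I,a}(\theta)\,d\theta\ \ge\ \eta^2\lambda/8 .
\]

In a part $B$ of level $0$ the values are spaced by $1/|B|\le\lambda$, so at
most $3\lambda|B|$ of them lie within $\lambda$ of a given $\theta$. The same
holds for $I$ with the bound $3\lambda|I|$. Now sum the last inequality over all
inputs $e$ in $I$ such that $I$ is $\eta$-heavy for $v_{j+t}(e)$. The number of
these inputs is at most
$24\,\eta^{-2}|I|\int_0^2\Delta_{I,a}(\theta)\,d\theta$. Summing over $I$ and
applying \eqref{eq:small} gives the lemma. \qed
\end{proof}

Lightness concerns an average over many rows. We now pass to the row that
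contains $\tau$.

\begin{lemma}\label{lma:flat}
If the constant $C_0$ is large enough, then for $1\le t\le\ceil{\log\ell}$ and
$j+t\le R$,
\[
  \Pr\bigl[\sigma^+_{v_{j+t}(e),\,I_j(e)}>2^{-t}\bigr]
  \le0.12\cdot2^{-t}+O(\ell^{-1/4}).
\]
\end{lemma}

\begin{proof}
Put $\gamma=2^{-t}$, $\delta=\gamma/50$ and $\eta=\delta^2\gamma$, so that
$\eta\ge\ell^{-4}$. We have $m/W^t\le C_0^{-t}$ and
$\eta^{-2}=2500^2\cdot2^{6t}$. Choose $C_0$ so that the bound of
Lemma~\ref{lma:heavy} is at most $\delta$ for every $t\ge1$.

For a node $v$ and a part $I$ of level $j$, define the weight
\[
  w_{v,I}=\min\bigl(\eta,\ \Pr[o_v\in I\mid\cF_a]\bigr).
\]
Then $\sum_Iw_{v,I}\le1$. If $I$ lies in $K$, every atom of $\cG_a^K$ is a union
of $I$-rows. Applying Observation~\ref{obs:max}(1) in the atoms where $I$ is
light, we get
\begin{equation}\label{eq:light}
  \Pr[\,I\text{ is $\eta$-light for $v$ and }\sigma^+_{v,I}>\gamma\mid\cF_a\,]
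  \le w_{v,I}/\gamma .
\end{equation}

Give every part $I$ of level $j$ an independent uniform colour $\chi(I)$ from a
set of $\ceil{1/\eta}$ colours. Say that a colour is \emph{small} for $v$ if the
weights $w_{v,I}$ of its parts sum to at most $\delta\gamma$. For fixed $\tau$,
$e$ and $a$, the expected total weight of the colour of $I_j(e)$ is at most
$2\eta$. By Markov's inequality, this colour is small for $v_{j+t}(e)$ except
with probability $2\delta$.

Now fix the colouring. For a gate $v\in\cV$ and a colour $s$, let $E_{(v,s),a}$
be the event that $s$ is small for $v$ and that some part $I$ of colour $s$ is
$\eta$-light for $v$ and has $\sigma^+_{v,I}>\gamma$. This event belongs to
$\cF_{a+\beta}$. Smallness is determined by $\cF_a$, so by \eqref{eq:light} the
event has probability at most $\delta$ given $\cF_a$.

Apply Lemma~\ref{lma:transfer} with $z=1$ to
$G=\bigl(v_{j+t}(e),\chi(I_j(e))\bigr)$. This function is injective in $e$
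because the paths are disjoint, and by \eqref{eq:X} we may take $q=3\sqrt\ell$.
Thus $E_{G,a}$ has probability at most $3\delta+O(\ell^{-1/4})$.

If the event in the statement occurs, then $I_j(e)$ is heavy, or its colour is
not small, or $E_{G,a}$ occurs. The three probabilities sum to at most
$6\delta+O(\ell^{-1/4})$. \qed
\end{proof}

\subsection{Inner Gates Are Steep}

For a fixed node $u$ and a fixed part $I$, Observation~\ref{obs:max}(2) gives
\begin{equation}\label{eq:crude}
  \Pr[\,o_u\in I\text{ and }\sigma^-_{u,I}<\gamma\,]\le\gamma .
\end{equation}
A gate lies in $R+1$ nested parts, and a union bound over them would be too
costly for the tight result. The next lemma lets the level depend on $\tau$
almost for free.

\begin{lemma}\label{lma:steep}
Let $u$ be a gate of $X$. Let $J(\tau)\in\{0,\dots,R\}\cup\{\infty\}$ be a
random variable such that $o_u\in I_J(u)$ whenever $J<\infty$. Then for every
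$\gamma>0$,
\[
  \Pr\bigl[\,J<\infty\text{ and }\sigma^-_{u,I_J(u)}<\gamma\,\bigr]
  \le\gamma+3\ell^{-1/6}.
\]
\end{lemma}

\begin{proof}
Put $\zeta=\ell^{-1/6}$. At scale $a$, let $\pi$ be the law of $J$ given the box
and $\pi'$ its law given the cell. Let $D$ be their total variation distance,
which is a function of the cell.

Along each progression of scales, the mutual informations of $J$ and the cell,
given the box, sum to at most $\ln(R+2)$. By the inequalities of Pinsker and
Jensen,
\[
  \E[D]\le\sqrt{\ln(R+2)/(2T)}\le\zeta^2 .
\]

Let $F(j)=\pi(\{0,\dots,j\})$. The parts $I_j(u)$ are nested, so in every cell
\[
  \sigma_{u,I_j(u)}\ \ge\ \pi'(\{0,\dots,j\})\ \ge\ F(j)-D .
\]
Let $\Omega_j$ be the set of cells at which $D^+>\zeta$, with averages taken
along $I_j(u)$-rows. The number $F(j)$ is constant on a box. Hence the event in
the statement implies that $F(J)\le\gamma+\zeta$ or that the cell lies in
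$\Omega_J$.

The first possibility has probability at most $\gamma+\zeta$, because $F$ is the
distribution function of $J$ in the box. For the second, fix a box and replace
$\pi'$ by $\pi$:
\begin{align*}
  \Pr[\text{cell}\in\Omega_J\mid\cF_a]
  &=\E\Bigl[\sum_{j=0}^R\pi'(j)\,\mathbf 1_{\Omega_j}\Bigm|\cF_a\Bigr]\\
  &\le\E[D\mid\cF_a]+\sum_{j=0}^R\pi(j)\Pr[\Omega_j\mid\cF_a]\\
  &\le(1+1/\zeta)\,\E[D\mid\cF_a].
\end{align*}
The last step is Observation~\ref{obs:max}(1). The expectation of this bound is
at most $2\zeta$. \qed
\end{proof}

\subsection{Counting the Gates}

\begin{proof}[of Theorem~\ref{thm:lower}]
Put
\[
  \kappa=\floor{\frac{\ell}{40\log r}},\qquad t_0=\ceil{\log\ell},\qquad
  \rho=\frac{S_X}{N\kappa R}.
\]
Note that $\kappa\ge\floor{\sqrt\ell/40}\ge1$. We will show that $\rho\ge1/10$.

In addition to $\tau$, $e$ and $a$, choose $j\in\{0,\dots,R-1\}$ and
$i\in\{1,\dots,\kappa\}$ uniformly and independently. We look at the stretch of
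$P_e$ that starts $i$ steps before the exit of level $j$ and has length
$\kappa$. Formally, let $h=h_j(e)-i$, and let $j'$ be the largest level with
$h_{j'}(e)\le h+\kappa$. Then $j'\ge j$. Define
\[
  t=\min(j'-j,\,t_0),\qquad I=I_j(e),\qquad U=u_{\max(h,0)},\qquad
  V=v_{j+t}(e).
\]
None of these depends on $a$. The node $U$ lies in $I$, there is a path of at
most $\kappa$ edges from $U$ to $V$, and $f_U=f_V=x_e$. So at least one of the
following cases holds:
\begin{enumerate}
\item $t=0$;
\item $t\ge1$ and $\sigma^+_{V,I}>2^{-t}$;
\item $t\ge1$ and $\sigma^-_{U,I}<2^{1-t}$;
\item $t\ge1$ and the cell of $\tau$ is a crossing for $(U,V,I,2^{-t})$.
\end{enumerate}
We bound their probabilities one by one.

\smallskip\noindent
\emph{Case 1.} We have $t=0$ exactly when $h_{j+1}(e)>h_j(e)-i+\kappa$. This
holds for at most $h_{j+1}(e)-h_j(e)$ values of $i$. By \eqref{eq:len}, the
probability is at most $\rho$.

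\smallskip\noindent
\emph{Case 2.} Fix $j$ and sum the bound of Lemma~\ref{lma:flat} over the
possible values of $t$. The probability is at most
$0.12+O(t_0\ell^{-1/4})\le0.15$.

\smallskip\noindent
\emph{Case 3.} The input $e$ has slope $1$ in the direction of $I$ in every
cell. So in this case $h\ge1$ and $U$ is a gate of $X$, with $I=I_j(U)$ and
$o_U\in I$. Fix a gate $u$ of $X$. For given $\tau$, the condition $U=u$
determines $e$ and $h$, because the paths are disjoint. It therefore determines
$j'$ as well.

If also $t<t_0$ is fixed, then $j=j'-t$ and $i=h_j(e)-h$ are determined. So at
most one of the $N\kappa R$ triples $(e,j,i)$ gives $U=u$ and this value of $t$.
Let $J(\tau)$ be the level $j$ of that triple, or $\infty$ if there is none. By
Lemma~\ref{lma:steep}, the pair $(u,t)$ contributes probability at most
$(2^{1-t}+3\ell^{-1/6})/(N\kappa R)$.

For $t=t_0$ there is at most one triple for each $j$. By \eqref{eq:crude}, these
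triples together contribute at most $2^{1-t_0}R/(N\kappa R)\le2/(N\kappa R)$.
Summing over $t$ and over the $S_X$ gates, we see that Case 3 has probability at
most
\[
  \bigl(2+3t_0\ell^{-1/6}+2\bigr)\rho\le5\rho .
\]

\smallskip\noindent
\emph{Case 4.} Fix $j$ and $i$, and let $G(e,\tau)=(U,V,t)$ whenever $t\ge1$.
This function is injective in $e$, and its value determines $I=I_j(U)$. The gate
$V$ belongs to $\cV$, and at most $2r^\kappa$ nodes have a path of at most
$\kappa$ edges to it. By \eqref{eq:X}, $G$ takes at most
$2r^\kappa t_0|\cV|\le2^qN$ values, where $q=\ell/40+3\sqrt\ell$.

Let $E_{g,a}$ be the event that the cell is a crossing for the quadruple given
by $g$. Since $2^{-t}\ge1/(2\ell)$, Lemma~\ref{lma:cross} allows us to apply
Lemma~\ref{lma:transfer} with $\delta=2^{-\beta/2}$ and $z=\beta/2$. The
probability of Case 4 is at most
\[
  \frac{2(q+1)}{A}+\frac2\beta\ \le\ 0.2+o(1)\ \le\ 0.25 .
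\]

\smallskip
Adding up the four cases gives $1\le6\rho+0.4$, so $\rho\ge1/10$. By
\eqref{eq:X},
\[
  S\ \ge\ \frac{nS_X}{12N}\ \ge\ \frac{n\kappa R}{120}.
\]
Since $\kappa=\Omega(\ell/\log r)$ and $R=\Omega(\ell/\log m)$, the theorem
follows. \qed
\end{proof}

\section{Comparison of Encodings}\label{sec:comp}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to a constant factor
throughout the range of the latter. We first record the two ends of the
trade-off.

\begin{corollary}\label{crly:ends}
Fix $r\ge2$ and $C\ge2$. There are $c',\varepsilon>0$ such that the following
holds for all sufficiently large $k$, all $n\ge k$ and every $k$-selection
circuit of fan-in $r$.
\begin{enumerate}
\item If its width is at most $k^C$, then its size is at least $c'n\log^2k$.
\item If its size is at most $Cn\log k$, then its width exceeds
      $2^{k^\varepsilon}$.
\end{enumerate}
\end{corollary}

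\begin{proof}
For (1), take $m=\ceil C$ in Theorem~\ref{thm:lower}. For (2), choose
$0<\varepsilon<\min(1/3,\,c/(C\log r))$ and $m=\floor{k^\varepsilon}$. Width at
most $k^m$ would force size at least $cn\log k/(\varepsilon\log r)$, which
exceeds $Cn\log k$. So the width exceeds $k^m\ge2^{k^\varepsilon}$. \qed
\end{proof}

By part (1), the networks of Example~\ref{ex:oe} are asymptotically optimal
among circuits of bounded fan-in and polynomial width. Part (2) applies to every
network of the AKS size, however it is constructed.

We now pass from circuits to formulas with one variable for each node. The
\emph{standard encoding}, used in \cite{kp}, consists of $\neg y_k$ and of the
implications from each minterm of a gate to that gate. The \emph{full encoding}
adds the converse implications, so that its models are exactly the computations
on legal inputs. This is the version that preserves the number of models.

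A \emph{v-tree} is a rooted binary tree whose leaves are the variables. A
\emph{structured DNNF} is a circuit of disjunctions and binary conjunctions over
literals in which every conjunction splits its variables according to a vertex
of one fixed v-tree. We use the complete form defined in \cite[Sect.~2.4]{mw}.
Other structured DNNFs, including OBDDs and SDDs, can be brought into this form
with an increase that is polynomial in their size and in the number of
variables.

We need one fact, due to Pipatsrisawat and Darwiche \cite{pd}; see
\cite[Theorem~6]{mw}. Suppose that a formula has a structured DNNF of size $s$,
and split the variables according to an edge of its v-tree. Then the set of
models is a union of at most $s$ \emph{rectangles}, that is, products of a set
of assignments to one side and a set of assignments to the other.

\begin{lemma}\label{lma:dnnf}
If the standard or the full encoding of a selection circuit has a structured
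DNNF of size $s$, then the circuit has width at most $s$.
\end{lemma}

\begin{proof}
In both encodings every computation on a legal input is a model. Moreover, by
induction over the gates, every model is pointwise at least the computation on
its own input vector.

Use the v-tree as the decomposition, and fix a side $Z$ of an edge. Let $(b,w)$
and $(b',w')$ be two legal computations in the same rectangle. Here $b,b'$ are
the values on $Z$, and we assume that they agree on the inputs in $Z$. Then
$(b',w)$ is a model with the same input vector as $(b,w)$, so $b'\ge b$. By
symmetry $b=b'$. Thus, for a fixed assignment to the inputs in $Z$, each
rectangle accounts for at most one vector of values on $Z$. \qed
\end{proof}

\begin{lemma}\label{lma:compile}
The full encoding of an $m$-way network of size $S$ has a structured DNNF of
size $O(k^m(n+S))$.
\end{lemma}

\begin{proof}
Take the tree of Lemma~\ref{lma:mway} as the v-tree. For each merger $M$ and
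each possible count $i<k$ we describe the computations, in and below $M$, on
inputs with exactly $i$ ones. This is a disjunction over the tuples of counts of
the children that sum to $i$. Each disjunct is the conjunction of the
corresponding descriptions for the children and of the literals that give the
values of the gates of $M$, bracketed along the tree. There are at most $k^m$
tuples for each merger. At the root we take the disjunction over $i$. \qed
\end{proof}

\begin{theorem}\label{thm:dnnf}
Fix $r\ge2$ and $\delta>0$, and consider families of $k$-selection circuits of
fan-in $r$ with $n^\delta\le k\le n$.
\begin{enumerate}
\item If the standard or the full encodings have structured DNNFs of size
      polynomial in $n$, then they have $\Omega(n\log^2k)$ auxiliary variables.
      The full encodings of the odd-even networks attain this bound.
\item If the encodings have $O(n\log k)$ auxiliary variables, then all OBDDs,
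      SDDs and structured DNNFs for them have size $2^{k^{\Omega(1)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
A polynomial in $n$ is bounded by a polynomial in $k$. So both lower bounds
follow from Lemma~\ref{lma:dnnf} and Corollary~\ref{crly:ends}. The upper bound
follows from Example~\ref{ex:oe} and Lemma~\ref{lma:compile}. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

For $m\le k^{1/3}$ and $r\le2^{\sqrt{\log k}}$ we determined, up to a constant
factor, the size of the smallest selection circuit of fan-in $r$ and width at
most $k^m$. Multiway merging with $r$-sorters is optimal in this whole range.
With bounded fan-in, the second logarithm in the size of the usual cardinality
networks is unavoidable at polynomial width, and removing it forces width
$2^{k^{\Omega(1)}}$. These statements are asymptotic, and they do not rank
encodings at the sizes met in benchmarks.

Three questions remain open. Our proof uses the sorted outputs, so it does not
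cover circuits that compute only $y_k$. It uses one tree for all inputs, so it
does not cover DNNFs without a v-tree. Finally, it concerns compilation and not
refutation. It would be interesting to know whether networks of size
$o(n\log^2k)$ must also make some simple counting argument hard for resolution.

\end{document}
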